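# Exact formulas for the asymptotic cones of solution sets in convex vector optimization, and where they break down

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly the asymptotic cones of the efficient, weakly efficient and properly efficient sets of a convex multiobjective problem, when the objectives are *stably monotone* and the feasible set is *stably retractive*. This covers polyhedral feasible sets with objectives that are sums of convex quartic polynomials, finite convex piecewise linear-quadratic functions, and finite convex functions of one linear form. Neither class can be enlarged: each convex function or closed convex set outside them yields a counterexample. For convex polynomials of degree at most four on a polyhedron, a recession direction is asymptotic to the efficient set if, and only if, its ray is not eventually dominated by convex combinations of finitely many recession rays. This can be decided in polynomial time. In degree six the question is NP-hard, and every closed semialgebraic cone is a linear section of the asymptotic cone of an efficient set.

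**Key words.** convex vector optimization, efficiency, weak efficiency, proper efficiency, asymptotic cones, convex polynomials, Minty variational inequality

**Mathematics subject classification 2020.** 90C23, 90C25, 90C29, 90C60

## 1 Introduction

A problem with several objectives admits more than one notion of solution. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ have convex components, and let $P=\mathbb R^m_+$. A point $\bar x\in K$ is

- "weakly efficient" if $(F(K)-F(\bar x))\cap(-\operatorname{int}P)=\emptyset$;
- "efficient" if $(F(K)-F(\bar x))\cap(-P\setminus\{0\})=\emptyset$;
- "properly efficient" if $\overline{\operatorname{cone}}(F(K)-F(\bar x)+P)\cap(-P)=\{0\}$.

The corresponding sets are denoted by $E_W\supseteq E\supseteq E_{\rm pr}$.

For one objective, the asymptotic cone of a nonempty solution set is $\{v\in K^\infty: f^\infty(v)\le0\}$. For several objectives, asymptotic analysis has settled when $E_W$ is nonempty and compact [7, 9, 11], but for the cones themselves it has mainly produced estimates. Deng [8] and Flores-Bazán and Lara [10, Lemmas 4.1 and 4.7] showed that, if $E\neq\emptyset$,

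$$R_P\doteq\bigcap_{i=1}^m\{v\in K^\infty: f_i^\infty(v)\le0\}\ \subseteq\ E^\infty\ \subseteq\ \bigcup_{i=1}^m\{v\in K^\infty: f_i^\infty(v)\le0\}.\tag{1}$$

The first inclusion is an equality when all the $f_i$ are bounded above on $E$ [10, Theorem 5.1]. That assumption refers to the unknown set, and it excludes unbounded trade-offs between the objectives.

Later work has used leading homogeneous terms to prove existence and boundedness [17], given criteria for the unboundedness of $E_W$ [14], and computed the recession cone of the upper image in the objective space [15]. To our knowledge, no general formula for $E^\infty$ was available even for unconstrained convex quadratic problems.

Our goal is to find such a formula and to delimit its range of validity. It is simplest to state when $K$ is a polyhedron and the $f_i$ are convex polynomials of degree at most four. Then $E^\infty=(E_{\rm pr})^\infty$, and $v\in K^\infty$ lies outside this cone if, and only if, there are $u_1,\dots,u_m\in K^\infty$ such that

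$$F(tv)\in\operatorname{co}\{F(tu_1),\dots,F(tu_m)\}+(P\setminus\{0\})\quad\text{for all large }t.\tag{2}$$

The same holds for $(E_W)^\infty$ with $\operatorname{int}P$ in place of $P\setminus\{0\}$. No genericity, boundedness or existence of solutions is assumed.

We derive (2) from a general formula, Theorem 3.3, which holds for stably monotone objectives on stably retractive sets (Definition 2.1). Theorem 3.4 shows that neither class can be enlarged. The bound on the degree is also sharp. No convex polynomial has degree five, and in degree six (2) fails. Moreover, unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time can replace it there.

Section 2 introduces the two classes and shows what they contain. Section 3 proves the general formula and its converse. In Section 4 we characterize, within these classes, the nonemptiness and boundedness of $E$ in terms of the data. Section 5 establishes (2) and a polynomial-time test. Section 6 treats degree six.

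## 2 Basic definitions and preliminary results

Inequalities between vectors are componentwise. We write $B(x,\rho)$ for the open Euclidean ball and set $B_t(v,\delta)\doteq B(tv,\delta t)$. "For large $t$" means for all $t$ beyond some threshold.

The asymptotic cone $A^\infty$ of $A\subseteq\mathbb R^n$ is the set of limits of $x_k/t_k$ with $x_k\in A$ and $t_k\to+\infty$. Thus

$$v\in A^\infty\iff\text{for each }\delta>0,\ A\cap B_t(v,\delta)\ne\emptyset\text{ for arbitrarily large }t.\tag{3}$$

This cone is closed. It is empty when $A$ is empty, and it equals $\{0\}$ exactly when $A$ is nonempty and bounded. For a convex $f:\mathbb R^n\to\mathbb R$, we have $f^\infty(v)=\lim_{t\to+\infty}f(tv)/t$.

Put $h_q=\langle q,F(\cdot)\rangle$. We use the classical scalarization formulas (see [10, Lemma 3.9])

$$E_W=\bigcup_{q\in P\setminus\{0\}}\operatorname{argmin}_Kh_q,\qquad E_{\rm pr}=\bigcup_{q\in\operatorname{int}P}\operatorname{argmin}_Kh_q.\tag{4}$$

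A convex problem ordered by a pointed polyhedral cone with nonempty interior reduces to our setting. One takes as objectives the functions $h_q$, with $q$ running over generators of the polar cone.

The directional derivative $f'(x;d)$ of a finite convex function is sublinear in $d$, and for $s>0$,

$$sf'(x;d)\le f(x+sd)-f(x)\le-sf'(x+sd;-d)\le sf'(x+sd;d).\tag{5}$$

We write $F'(x;d)=(f_i'(x;d))_{i=1}^m$. A direction $d$ is *feasible* at $x\in K$ if $x+sd\in K$ for some $s>0$, hence for all small $s>0$. The feasible directions at $x$ form a convex cone.

**Definition 2.1.** (a) A convex function $f:\mathbb R^n\to\mathbb R$ is *stably monotone* if for all $v,u\in\mathbb R^n$ there is $\delta>0$ such that, for large $t$,

$$f'(x;u-v)\le f'(y;u-v)\qquad\forall\,x\in B_t(v,\delta),\ \forall\,y\in B_t(u,\delta).\tag{6}$$

(b) A nonempty closed convex set $K$ is *stably retractive* if for all $v,u\in K^\infty$ there is $\delta>0$ such that, for large $t$, the direction $u-v$ is feasible at every point of $K\cap B_t(v,\delta)$.

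Every convex function satisfies (6) at $x=tv$, $y=tu$. Part (a) asks that this inequality survive small relative displacements. The case $u=0$ of (b) is a variant of the asymptotic linearity of [2] and the retractiveness of [4].

**Lemma 2.2.** (a) *Let $K=\{x:\langle a_j,x\rangle\le\beta_j,\ j\in J\}$ be a nonempty polyhedron, let $v\in K^\infty$, and put*

$$T(v)\doteq\{d:\ \langle a_j,d\rangle\le0\text{ whenever }\langle a_j,v\rangle=0\}.$$

*There is $\delta>0$ such that, for large $t$, every $d\in T(v)$ is feasible at every point of $K\cap B_t(v,\delta)$. In particular, $K$ is stably retractive.*

(b) *Nonempty sets $\{x:Ax\in C\}$, with $A$ linear and $C$ compact and convex, are stably retractive. So are nonempty finite intersections of stably retractive sets.*

*Proof.* (a): For small $\delta$ and large $t$, the constraints with $\langle a_j,v\rangle<0$ are inactive on $B_t(v,\delta)$. Moreover, $K^\infty-v\subseteq T(v)$.

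(b): The asymptotic cone of the first set is $\ker A$, whose elements are feasible everywhere. The asymptotic cone of a nonempty intersection of closed convex sets is the intersection of their asymptotic cones. $\square$

**Lemma 2.3.** (a) *Stable monotonicity is preserved by sums, nonnegative multiples and affine substitutions $x\mapsto Ax+b$.*

(b) *Every convex function $f:\mathbb R\to\mathbb R$ is stably monotone.*

(c) *Every convex piecewise linear-quadratic function $f:\mathbb R^n\to\mathbb R$ is stably monotone.*

*Proof.* (a): Sums and multiples are immediate. For substitutions, note that $AB_t(v,\delta')+b\subseteq B_t(Av,\delta)$ for small $\delta'$ and large $t$.

(b): If $u\ne v$, take $\delta=|u-v|/2$ and use (5).

(c): Here $\mathbb R^n$ is a finite union of polyhedra $C_j$, on which $f(x)=\frac12\langle A_jx,x\rangle+\langle b_j,x\rangle+c_j$ with $A_j$ symmetric. We may discard the pieces with empty interior, and then each $A_j$ is positive semidefinite. Let $d=u-v\neq0$. By semidefiniteness, there is $L>0$ with $\|A_jd\|\le L\langle A_jd,d\rangle$ for all $j$.

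Choose $w$ in the open segment $(v,u)$ so that each normal $a$ in the description of the pieces satisfies $\langle a,w\rangle\ne0$ or $\langle a,d\rangle=0$. This excludes only finitely many points. For small $\eta$ and large $t$, each inequality of the first kind holds either everywhere or nowhere on $W=B_t(w,\eta)$. Inequalities of the second kind are invariant along $d$. Hence a segment of $W$ parallel to $d$ is contained in every piece that it meets.

It follows that, on $W\cap C_j$, the first and second derivatives of $f$ along $d$ are $g(x)=\langle A_jx+b_j,d\rangle$ and $\langle A_jd,d\rangle$. Since the pieces are closed, both derivatives are continuous on $W$. The second is therefore a constant $\alpha\ge0$, and $g$ is Lipschitz on $W$ with constant $L\alpha$.

Fix $\sigma>0$ with $w\pm\sigma d\in[v,u]\cap B(w,\eta/2)$, and let $\delta=\min\{\eta/2,\sigma/L\}$. For $\|\xi\|,\|\zeta\|<\delta$, (5) gives

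$$\begin{aligned}f'(t(u+\zeta);d)-f'(t(v+\xi);d)&\ge g(t(w+\sigma d+\zeta))-g(t(w-\sigma d+\xi))\\&\ge2t\alpha(\sigma-L\delta)\ge0.\qquad\square\end{aligned}$$

In particular, all functions $\sum_j\varphi_j(\langle a_j,x\rangle)$ with convex $\varphi_j:\mathbb R\to\mathbb R$ are stably monotone. Examples are logistic and Huber losses, sums of exponentials, and $\|Ax-b\|_p^p$ for $1\le p<\infty$.

For a polynomial $f$, let $g_d\doteq f'(\cdot\,;d)$, and let $\ell_d$ be the homogeneous part of highest degree of $g_d$. The structure of convex polynomials along directions of low growth, used in part (b) below, is known; see [3, Lemma 1] and [16, Lemma 2.6]. We include the short argument that we need.

**Lemma 2.4.** *Let $f$ be a convex polynomial on $\mathbb R^n$.*

(a) *$f$ is stably monotone if, and only if, $\ell_d(d)\ne0$ whenever $g_d$ is nonconstant. In that case, for such $d$ and every $v$, the function $s\mapsto\ell_d(v+sd)$ is strictly increasing.*

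(b) *If $f$ has degree at most four, or is homogeneous, then $f$ is stably monotone.*

*Proof.* (a): If $g_d$ is constant, (6) is trivial for $u-v=d$. Let $g_d$ have degree $e\ge1$. Then $t^{-e}g_d(t\,\cdot)\to\ell_d$ uniformly on bounded sets. By (5), the polynomial $s\mapsto\ell_d(v+sd)$ is nondecreasing. If $\ell_d(d)\ne0$, it is nonconstant, hence strictly increasing. Then $\ell_d(v)<\ell_d(v+d)$, and (6) follows.

Conversely, (6) with $v=0$ and $u=d$ gives $\ell_d(x)\le\ell_d(y)$ for $x$ near $0$ and $y$ near $d$. Suppose that $\ell_d(d)=0$. Taking $y=d$, we get $\ell_d\le0$ near $0$, and so everywhere. Taking $x=0$, we get $\ell_d\ge0$ near $d$. Thus $\ell_d$ vanishes on an open set, which is impossible.

(b): Suppose that $g_d$ has degree $e\ge1$ and $\ell_d(d)=0$. By convexity,

$$f(x)+sg_d(x)\le f(x+sd)\le\tfrac12f(2x)+\tfrac12f(2sd)\qquad\forall\,s\in\mathbb R.\tag{7}$$

If $f$ is homogeneous, Euler's identity gives $f(d)=0$. By (7), the convex function $s\mapsto f(x+sd)$ is bounded above, hence constant. Then $g_d=0$, a contradiction.

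If $\deg f\le4$, the polynomial $s\mapsto f(sd)$ has degree at most $e\le3$. Being convex, it has degree at most $\min\{e,2\}$. By (7),

$$f(x+sd)=f(x)+sg_d(x)+s^2c(x),\qquad0\le c(x)\le2c(0).$$

The polynomial $c$ is bounded, hence constant. Thus $f+sg_d$ is convex for every real $s$, which forces $g_d$ to be affine. So $e=1$, and then $c=0$. This means that $\langle\nabla^2f(x)d,d\rangle=0$ for all $x$. By semidefiniteness, $\nabla g_d(x)=\nabla^2f(x)d=0$, a contradiction. $\square$

## 3 Exact formulas for the asymptotic cones

From now on, $D$ denotes either $P\setminus\{0\}$ or $\operatorname{int}P$, and $E(D)$ denotes $E$ or $E_W$, respectively. In both cases $D+P\subseteq D$.

Let $M(D)$ be the set of all $v\in K^\infty$ such that, for every finite set $U\subseteq K^\infty$,

$$\operatorname{co}\{F'(tu;u-v):\ u\in U\}\cap(-D)=\emptyset\quad\text{for arbitrarily large }t.\tag{8}$$

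We put $M\doteq M(P\setminus\{0\})$ and $M_W\doteq M(\operatorname{int}P)$. Condition (8) is a convexified version, at infinity, of the Minty vector variational inequality [13]. It involves only $K^\infty$ and the derivatives of $F$ at points of finitely many rays.

The first lemma provides the outer estimate.

**Lemma 3.1.** *Let $v\in K^\infty$ and $\delta>0$. Assume that for large $t$ there are $c_t\in-D$ and a direction $d_t$, feasible at every point of $K\cap B_t(v,\delta)$, such that $F'(x;d_t)\le c_t$ for all $x\in B_t(v,\delta)$. Then $v\notin E(D)^\infty$.*

*Proof.* Let $x\in K\cap B_t(v,\delta)$. For small $s>0$, the point $x+sd_t$ lies in the same set, and (5) gives

$$F(x+sd_t)-F(x)\le sF'(x+sd_t;d_t)\le sc_t.$$

Thus $x\notin E(D)$, and (3) applies. $\square$

The next lemma is the main step. It says that finitely many tests, the same for all weights $q$, guarantee that $h_q$ has a minimizer and also locate it. The choice of a nearest minimizer in a ball is a device from proofs of the Frank–Wolfe theorem [5, 4].

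**Lemma 3.2.** *Let $K$ be stably retractive and let each $f_i$ be stably monotone. Given $v\in K^\infty$ and $\varepsilon>0$, there are a nonempty finite set $U\subseteq K^\infty$ and $t_0>0$ such that, for all $t\ge t_0$ and all $q\in P$,*

$$\langle q,F'(tu;u-v)\rangle\ge0\ \ \forall\,u\in U\quad\Longrightarrow\quad\operatorname{argmin}_Kh_q\cap B_t(v,\varepsilon)\ne\emptyset.$$

*Proof.* The set $\Sigma=\{w\in K^\infty:\|w-v\|=\varepsilon\}$ is compact, possibly empty. For $w\in\Sigma$ put

$$u_w=\tfrac12(v+w)\in K^\infty,\qquad d_w=w-u_w=u_w-v.$$

By Definition 2.1, there is $\delta_w\in(0,\varepsilon)$ such that, for large $t$,

$$F'(tu_w;d_w)\le F'(y;d_w)\qquad\forall\,y\in B_t(w,\delta_w),\tag{9}$$

and $-d_w$ is feasible at every point of $K\cap B_t(w,\delta_w)$. Choose a finite $W\subseteq\Sigma$ such that the balls $B(w,\delta_w)$, $w\in W$, cover $\Sigma$. Set $U=\{v\}\cup\{u_w:w\in W\}$.

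Take $t_0$ such that, for $t\ge t_0$:

(i) the two properties just stated hold for all $w\in W$;

(ii) $K\cap B_t(v,\varepsilon)\ne\emptyset$;

(iii) each $y\in K$ with $\|y-tv\|=\varepsilon t$ lies in $B_t(w,\delta_w)$ for some $w\in W$.

Property (ii) can be arranged because $x_0+tv\in K$ for any fixed $x_0\in K$. If (iii) failed at points $y_k$ with $t_k\to+\infty$, a cluster point of $y_k/t_k$ would be an uncovered point of $\Sigma$. Note that $U$ and $t_0$ do not depend on $q$.

Let $t\ge t_0$ and let $q$ satisfy the hypothesis. Among the minimizers of $h_q$ on the compact set $K\cap\operatorname{cl}B_t(v,\varepsilon)$, let $\bar y$ be nearest to $tv$. Suppose that $\|\bar y-tv\|=\varepsilon t$, and take $w$ as in (iii). For small $s>0$, the point $y_s=\bar y-sd_w$ lies in $K\cap B_t(w,\delta_w)$. It is also nearer to $tv$ than $\bar y$, since

$$\langle\bar y-tv,w-v\rangle\ge t\varepsilon(\varepsilon-\delta_w)>0.$$

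By (5) and (9),

$$h_q(\bar y)-h_q(y_s)\ge s\langle q,F'(y_s;d_w)\rangle\ge s\langle q,F'(tu_w;u_w-v)\rangle\ge0.$$

This contradicts the choice of $\bar y$. Hence $\bar y$ lies in the open ball. It is then a local minimizer of $h_q$ on $K$, and by convexity a global one. $\square$

We can now state the general formula.

**Theorem 3.3.** *Let $K$ be stably retractive and let each $f_i$ be stably monotone. Then*

$$(E_{\rm pr})^\infty=E^\infty=M,\qquad(E_W)^\infty=M_W.$$

*Proof.* We first show that $E(D)^\infty\subseteq M(D)$. Let $v\in K^\infty\setminus M(D)$. There is a finite $U\subseteq K^\infty$ such that, for large $t$ and suitable convex weights $\lambda_u(t)$,

$$c_t\doteq\sum_{u\in U}\lambda_u(t)F'(tu;u-v)\in-D.$$

Put $d_t=\sum_u\lambda_u(t)(u-v)$. Since $U$ is finite, one $\delta$ serves in Definition 2.1 for $K$, all the $f_i$ and all $u\in U$. For large $t$, the direction $d_t$ is then feasible throughout $K\cap B_t(v,\delta)$. By sublinearity and (6),

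$$F'(x;d_t)\le\sum_u\lambda_u(t)F'(x;u-v)\le c_t\qquad\forall\,x\in B_t(v,\delta).$$

Lemma 3.1 gives $v\notin E(D)^\infty$.

Now let $v\in M$ and $\varepsilon>0$, and take $U$ and $t_0$ from Lemma 3.2. Let $t\ge t_0$ satisfy (8), and let $G$ be the matrix with columns $F'(tu;u-v)$, $u\in U$. For each coordinate vector $e_i$, the system $G\lambda\le-e_i$, $\lambda\ge0$, has no solution. By Farkas' lemma, there is $q^i\ge0$ with $G^\top q^i\ge0$ and $q^i_i>0$.

Then $q=\sum_iq^i\in\operatorname{int}P$ satisfies the hypothesis of Lemma 3.2. By (4), $E_{\rm pr}$ meets $B_t(v,\varepsilon)$. As $t$ can be arbitrarily large, (3) gives $v\in(E_{\rm pr})^\infty$.

If $v\in M_W$, apply Farkas' lemma to $G\lambda\le-(1,\dots,1)$, $\lambda\ge0$. This gives $q\in P\setminus\{0\}$ with $G^\top q\ge0$, and we conclude in the same way. $\square$

In particular, among stably retractive sets, the three cones depend on $K$ only through $K^\infty$. The next result shows that the formula forces both parts of Definition 2.1.

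**Theorem 3.4.** (a) *If a nonempty closed convex set $K$ is not stably retractive, then $E^\infty\not\subseteq M$ for some problem on $K$ with linear objectives.*

(b) *If a convex function $f:\mathbb R^n\to\mathbb R$ is not stably monotone, then $E^\infty\not\subseteq M$ for some unconstrained problem on $\mathbb R^n\times\mathbb R^n$ whose objectives are $f(x)+f(y)$ and finitely many linear functions.*

*Proof.* For $z\ne0$, let $\Lambda_z$ be the linear map with components $-\langle z,\cdot\rangle$ and $\pm\langle b,\cdot\rangle$, where $b$ runs over a basis of $z^\perp$. Then $\Lambda_z\xi\le0$ if, and only if, $\xi\in\mathbb R_+z$. Also $\Lambda_zz\ne0$.

(a): There are $v,u\in K^\infty$, $t_k\to+\infty$ and $x_k\in K$ with $x_k/t_k\to v$, such that $d=u-v$ is not feasible at $x_k$. For $F=\Lambda_d$, each $x_k$ is efficient, so $v\in E^\infty$. The set $U=\{u\}$ shows that $v\notin M$.

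(b): There are $v,u$ and sequences with $t_k\to+\infty$, $x_k/t_k\to v$ and $y_k/t_k\to u$, such that $f'(x_k;d)>f'(y_k;d)$ for $d=u-v$. Put $g(x,y)=f(x)+f(y)$, $z=(d,-d)$ and $F=(g,\Lambda_z)$.

A point dominating $(x_k,y_k)$ must have the form $(x_k,y_k)+sz$ with $s>0$. But

$$g'((x_k,y_k);z)\ge f'(x_k;d)-f'(y_k;d)>0,$$

so $g$ is strictly larger at such points. Hence $(x_k,y_k)\in E$ and $(v,u)\in E^\infty$.

On the other hand, let $w=(v,u)+z/4$. By (5),

$$g'(tw;z)=f'(t(v+d/4);d)+f'(t(u-d/4);-d)\le0.$$

Thus $F'(tw;z/4)\in-P\setminus\{0\}$ for all $t>0$, and $(v,u)\notin M$. $\square$

**Remark 3.5.** The sets $E$ and $E_W$ do not change when an objective is composed with a strictly increasing function. Theorem 3.3 therefore also determines $E^\infty$ and $(E_W)^\infty$ for strictly increasing transforms of stably monotone functions. These include norms $\|Ax-b\|_p$, log-sum-exp functions, and quasiconvex functions such as those of [10, Example 4.2 and Remark 5.3].

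## 4 Nonemptiness and boundedness of $E$ in terms of the data

In [10, Theorem 5.2], $E$ is shown to be nonempty and bounded exactly when $R_P=\{0\}$ and the objectives are bounded above on $E$. In our setting the second condition can be replaced by one on each objective separately.

**Theorem 4.1.** *Let $K$ be stably retractive and let each $f_i$ be stably monotone.*

(a) *$E\neq\emptyset\iff E_{\rm pr}\ne\emptyset\iff0\in M$.*

(b) *If each $f_i$ attains its minimum on $K$, then $E\ne\emptyset$ and $E^\infty=R_P$.*

(c) *$E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and each $f_i$ attains its minimum on $K$.*

*Proof.* (a): This is Theorem 3.3 at $v=0$.

(b): Let $z_i$ minimize $f_i$ on $K$, and let $u\in K^\infty$. For any $\delta>0$, we have $z_i\in B_t(0,\delta)$ for large $t$. So (6) gives

$$f_i'(tu;u)\ge f_i'(z_i;u)\ge0\quad\text{for large }t.$$

Hence $0\in M$ and $E\ne\emptyset$. By (1), $R_P\subseteq E^\infty$.

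Let $v\in K^\infty\setminus R_P$. By the last display, each function $t\mapsto f_i(tv)$ has a nonnegative left derivative for large $t$. For an index with $f_i^\infty(v)>0$, this derivative is eventually positive. Thus $F'(tv/2;-v/2)\in-P\setminus\{0\}$ for large $t$, and $v\notin M=E^\infty$.

(c): Sufficiency follows from (b). If $E$ is nonempty and bounded, (1) gives $R_P=\{0\}$. Each section $\{x\in K:F(x)\le F(z)\}$, $z\in K$, has asymptotic cone $R_P$ and is therefore compact. A minimizer of $\sum_if_i$ on it is efficient. Hence $\inf_Kf_i=\min_{\operatorname{cl}E}f_i$ for each $i$. $\square$

**Remark 4.2.** For $K=\mathbb R^n$ and $f_i(x)=\|A_ix-b_i\|^2$, part (c) reduces to the known fact that weighted least squares solutions are bounded uniformly in the weights [19, 20, 12].

## 5 The polynomial case: domination of rays and a linear test

Throughout this section, $K$ is a nonempty polyhedron and the $f_i$ are polynomials. Write $f_i'(x;d)=\sum_\alpha c_{i,\alpha}(d)x^\alpha$, where each $c_{i,\alpha}$ is linear. Let $N_t(d)\in\mathbb R^m$ have components

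$$N_{i,t}(d)\doteq\sum_{\alpha\ne0}t^{|\alpha|}\,|c_{i,\alpha}(d)|.$$

Each component is a seminorm in $d$.

**Theorem 5.1.** *Let $K$ be a nonempty polyhedron and let each $f_i$ be a stably monotone polynomial, for instance a convex polynomial of degree at most four. For $v\in K^\infty$, the following are equivalent:*

(a) *$v\notin E(D)^\infty$;*

(b) *there are $u_1,\dots,u_m\in K^\infty$ such that, for large $t$,*

$$F(tv)\in\operatorname{co}\{F(tu_1),\dots,F(tu_m)\}+D;$$

(c) *there is $\gamma>0$ such that, for large $t$, some $d\in T(v)$ satisfies*

$$F'(tv;d)+\gamma N_t(d)\in-D.\tag{10}$$

*Proof.* Put $\Delta_t(u)=(F(tu)-F(tv))/t$.

(a) $\Rightarrow$ (b): By (5), $\Delta_t(u)\le F'(tu;u-v)$. So Theorem 3.3 yields a finite $U\subseteq K^\infty$ such that $\operatorname{co}\Delta_t(U)$ meets $-D$ for large $t$. By Carathéodory's theorem for cones, for each such $t$ a subset of $U$ with at most $m$ elements suffices. The set of $t$ for which a given subset works is semialgebraic, hence a finite union of intervals. One subset therefore works for all large $t$.

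(b) $\Rightarrow$ (c): Fix $i$ and $u\in\{u_1,\dots,u_m\}$, and let $d=u-v$. We claim that, for small $\gamma>0$ and large $t$,

$$f_i'(tv;d)+\gamma N_{i,t}(d)\le\frac{f_i(tu)-f_i(tv)}t.\tag{11}$$

If $f_i'(\cdot\,;d)$ is constant, equality holds. Otherwise, let $e\ge1$ be its degree and $\ell_d$ its leading form. After division by $t^e$, the two sides of (11) tend to

$$\ell_d(v)+\gamma\sum_{|\alpha|=e}|c_{i,\alpha}(d)|\qquad\text{and}\qquad\int_0^1\ell_d(v+sd)\,ds.$$

By Lemma 2.4(a), the integral exceeds $\ell_d(v)$, which proves the claim.

Take one $\gamma$ for all $i$ and $u$, and average (11) with the weights $\lambda_j(t)$ given by (b). Since the $N_{i,t}$ are seminorms, $\sum_j\lambda_j(t)(u_j-v)\in T(v)$ satisfies (10).

(c) $\Rightarrow$ (a): Let $L>0$ be a Lipschitz constant on $B(v,1)$ for all the monomials involved. For $\delta\le\min\{1,\gamma/L\}$ we have

$$F'(x;d)\le F'(tv;d)+\gamma N_t(d)\qquad\forall\,x\in B_t(v,\delta).$$

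Now apply Lemmas 2.2(a) and 3.1. $\square$

For $f_i(x)=\frac12\langle A_ix,x\rangle+\langle b_i,x\rangle$, the $i$-th component in (10) is simply

$$\langle tA_iv+b_i,d\rangle+\gamma t\|A_id\|_1.$$

The next example shows that a single ray does not suffice in (b).

**Example 5.2.** Let $K=\mathbb R^3$ and $F(x)=(x_1^2+x_3,\ (x_1-x_2)^2-x_3,\ -x_2)$. By (4), all three cones equal $\{x:x_2=2x_1\ge0\}$. The vector $v=(1,3,0)$ is not in this set. Nevertheless, it satisfies the outer estimate in (1), and it is efficient for the leading terms $(x_1^2,(x_1-x_2)^2,-x_2)$.

If $F(tu)\le F(tv)$ for large $t$, then $|u_1|\le1$, $|u_1-u_2|\le2$ and $u_2\ge3$. This gives $u_1=1$, $u_2=3$, and then $u_3=0$. So no single ray dominates that of $v$. However, for $u'=(\frac32,3,0)$ and $u''=(1,3,-1)$,

$$[F(tu')-F(tv)]+\tfrac{3t}2\,[F(tu'')-F(tv)]=-\tfrac{t^2}4(1,1,0).$$

Condition (c) reduces to one linear program. In the next statement convexity is assumed and not tested, since testing it is NP-hard for quartics [1].

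**Theorem 5.3.** *Given a nonempty rational polyhedron $K$, convex rational polynomials $f_1,\dots,f_m$ of degree at most four, and $v\in\mathbb Q^n$, one can decide in polynomial time whether $v$ belongs to $(E_{\rm pr})^\infty$, $E^\infty$ or $(E_W)^\infty$. Both $n$ and $m$ are part of the input.*

*Proof.* First check that $v\in K^\infty$. Introduce variables bounding the $|c_{i,\alpha}(d)|$ from above, and slack variables $\sigma_i\ge0$ for the components of (10). By homogeneity in $d$, we may impose $\sum_i\sigma_i\ge1$ if $D=P\setminus\{0\}$, and $\sigma_i\ge1$ for all $i$ if $D=\operatorname{int}P$. After clearing denominators, the solvability of (10) in $T(v)$ becomes that of a linear system

$$A(\gamma,t)z\le b.$$

This system has polynomial size, and its entries lie in $\mathbb Z[\gamma,t]$ and have degree at most one in $\gamma$.

The system is unsolvable exactly when $(0,-1)$ is a nonnegative combination of linearly independent rows of $(A,b)$. By Cramer's rule, this depends only on the signs of the minors of $(A,b)$.

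Let $r$ be the number of rows, and let $h\ge1$ be an integer bounding the $\ell_1$-norm of the coefficients of each entry. Every minor has degree at most $r$ in $\gamma$ and coefficient norm at most $H=r!\,h^r$. Consider

$$\Omega=\{(\gamma,t):\ 0<\gamma\le1/(2H),\ t\ge4H\gamma^{-r}\}.$$

Let $a(\gamma)t^k$ be the leading term in $t$ of a nonzero minor. On $\Omega$, the polynomial $a(\gamma)$ has the sign of its lowest nonzero coefficient, and $|a(\gamma)|\ge\gamma^r/2$. The other terms of the minor total at most $Ht^{k-1}<\gamma^rt^k/2$ in absolute value. So every minor has constant sign on $\Omega$, and the system is solvable either everywhere or nowhere on $\Omega$.

Since (10) persists when $\gamma$ decreases, (c) is equivalent to solvability at $\gamma=1/(2H)$, $t=4H(2H)^r$. These numbers have polynomial bit size, so linear programming decides the question in polynomial time. $\square$

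## 6 Convex polynomials of degree six

In degree six, a term that is negligible along every ray can determine the asymptotic cones.

Let $p:\mathbb R^s\to\mathbb R^r$ be a map whose components are quartic forms, with $p(y)\ne0$ for $y\ne0$. After dividing $p$ by twelve times the sum of the absolute values of its coefficients, we have

$$\|Dp(y)b\|\le\|y\|^3\|b\|,\qquad\|D^2p(y)[b,b]\|\le\|y\|^2\|b\|^2.\tag{12}$$

This scaling does not change the cone $p(\mathbb R^s_+)$. On $K=\mathbb R^r\times\mathbb R^s$, consider

$$f(x,y)=(\|x\|^2+\|y\|^2)^2+\|y\|^6-\langle x,p(y)\rangle,\qquad F=(f,-y_1,\dots,-y_s).\tag{13}$$

**Lemma 6.1.** *The polynomial $f$ in (13) is convex, and*

$$(E_{\rm pr})^\infty=E^\infty=(E_W)^\infty=p(\mathbb R^s_+)\times\{0\}.$$

*Proof.* By (12), the second derivative of $f$ in the direction $(a,b)$ is at least

$$4(\|x\|^2+\|y\|^2)(\|a\|^2+\|b\|^2)+6\|y\|^4\|b\|^2-2\|y\|^3\|a\|\|b\|-\|x\|\|y\|^2\|b\|^2.$$

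This is nonnegative, because $2\|y\|^3\|a\|\|b\|\le\|y\|^2\|a\|^2+\|y\|^4\|b\|^2$ and $\|x\|\|y\|^2\le\|x\|^2+\|y\|^4$.

A nonzero weight vector can give a minimizer only if the weight of $f$ is positive. So, by (4),

$$E_W=\{\nabla_xf=0,\ \nabla_yf\in\mathbb R^s_+\},\qquad E_{\rm pr}=\{\nabla_xf=0,\ \nabla_yf\in\operatorname{int}\mathbb R^s_+\}.$$

The equation $\nabla_xf=0$ reads $4(\|x\|^2+\|y\|^2)x=p(y)$. Its unique solution $x(y)$ is a positive multiple of $p(y)$, whose norm $\rho$ satisfies

$$4\rho^3+4\|y\|^2\rho=\|p(y)\|.$$

The right-hand side lies between two positive multiples of $\|y\|^4$. Hence $\rho=O(\|y\|^{4/3})$. The second term is then $o(\|y\|^4)$ as $\|y\|\to+\infty$, so $\rho$ has exact order $\|y\|^{4/3}$. Consequently,

$$\frac{\|y\|}{\|x(y)\|}\to0,\qquad\nabla_yf(x(y),y)=6\|y\|^4y+O(\|y\|^{13/3}).\tag{14}$$

Let $z_k=(x(y_k),y_k)\in E_W$ with $\|z_k\|\to+\infty$. Then $\|y_k\|\to+\infty$, and we may assume that $y_k/\|y_k\|\to\bar y$. By (14), $\bar y\ge0$ and $z_k/\|z_k\|\to(p(\bar y)/\|p(\bar y)\|,0)$. Thus $(E_W)^\infty\subseteq p(\mathbb R^s_+)\times\{0\}$.

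Conversely, let $\bar y\in\operatorname{int}\mathbb R^s_+$. By (14), $(x(\tau\bar y),\tau\bar y)\in E_{\rm pr}$ for large $\tau$, and $(p(\bar y),0)\in(E_{\rm pr})^\infty$. Since this cone is closed, the proof is complete. $\square$

**Example 6.2.** Take $r=s=1$ and

$$F(x,y)=\big((x^2+y^2)^2+y^6-\tfrac1{12}xy^4,\ -y\big).$$

All three cones equal $\mathbb R_+v$, where $v=(1,0)$. Yet

$$F(0,0)-F(tv)=(-t^4,0),\qquad F(0,t)-F(tv)=(t^6,-t).$$

Combining these vectors with weights proportional to $1$ and $t^{-3}$ gives an element of $-\operatorname{int}P$ for $t>1$. So the equivalence of (a) and (b) in Theorem 5.1 fails for both choices of $D$. Changing the sign of $xy^4$ reverses the cones, although the leading term of $f$ along every ray stays the same.

A cone is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. It need not be convex.

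**Theorem 6.3.** (a) *Let $C\subseteq\mathbb R^r$ be a nonempty closed semialgebraic cone. There is an unconstrained problem on some $\mathbb R^n$, $n>r$, with one convex polynomial objective of degree six and finitely many linear objectives, such that $(E_{\rm pr})^\infty=E^\infty=(E_W)^\infty$ and*

$$E^\infty\cap(\mathbb R^r\times\{0\})=C\times\{0\}.$$

(b) *For problems of this kind with rational coefficients, deciding whether the first coordinate vector belongs to $E^\infty$ is NP-hard. It is even hard for the existential theory of the reals.*

*Proof.* Both parts use one construction. Let

$$Z=\{z\in\mathbb R^N:\ \|z\|\le R,\ g_j(z)=0\ \ \forall\,j\},$$

with finitely many polynomials $g_j$ of degree at most two. Let $\pi:\mathbb R^N\to\mathbb R^r$ be affine, with $0\notin\pi(Z)$.

Adding one variable, we replace $\|z\|\le R$ by the equation of a sphere, which we include among the $g_j$. Translating by $(R,\dots,R)$ and adjusting $\pi$, we may also assume that $Z$ lies in the nonnegative orthant. For $y=(y_0,z)$, define by homogenization

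$$G(y)=\sum_j\big(y_0^2\,g_j(z/y_0)\big)^2,\qquad p(y)=\big(y_0^4\,\pi(z/y_0),\ G(y)\big)\in\mathbb R^{r+1}.$$

The components of $p$ are quartic forms. Because of the sphere equation, $G(0,z)\ge\|z\|^4$. Thus the nonzero zeros of $G$ are the points $y_0(1,z)$ with $y_0\ne0$ and $z\in Z$. At these points, $p=(y_0^4\pi(z),0)\ne0$. So Lemma 6.1 applies after scaling, and gives

$$E^\infty\cap(\mathbb R^r\times\{0\})=\big(\{0\}\cup\mathbb R_+\pi(Z)\big)\times\{0\}.\tag{15}$$

(a): It suffices to write the compact set $S=\{x\in C:\|x\|=1\}$ as $\pi(Z)$. By the finiteness theorem [6, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets given by finitely many nonstrict polynomial inequalities. Hence $S=\{\psi\ge0\}$, where $\psi$ is a maximum of minima of polynomials.

Such a function is obtained from coordinates and constants by finitely many sums, products and absolute values. Introduce a variable for each intermediate result. Encode $w=|a|$ by $w^2=a^2$ and $w=b^2$, and encode $\psi\ge0$ by $\psi=c^2$, with new variables $b$ and $c$. All the equations have degree at most two. Their solution set $Z$ projects onto $S$, and it is bounded because $S$ is.

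(b): Take $r=1$ and $\pi\equiv1$. By (15), the first coordinate vector lies in $E^\infty$ exactly when $Z\ne\emptyset$, and the construction takes polynomial time. The equations $z_j^2=1$ and $\sum_ja_jz_j=0$, with $R=N$, encode the NP-complete partition problem. More generally, deciding whether rational polynomials of degree at most two have a common zero in the unit ball is complete for the existential theory of the reals [18]. $\square$

**Remark 6.4.** Convex quadratic constraints also make the question NP-hard, even with linear objectives. Let $Q(y)=(y_1^2,\dots,y_N^2,\langle a,y\rangle^2)$, $K=\{(x,y):x\ge Q(y)\}$ and $F(x,y)=(x,y,-y)$. Then $E=\{(Q(y),y):y\in\mathbb R^N\}$ and $E^\infty=Q(\mathbb R^N)\times\{0\}$. This cone contains $((1,\dots,1,0),0)$ exactly when the partition problem for $a$ is solvable. Thus, unless $\mathrm P=\mathrm{NP}$, Theorem 5.3 extends neither to degree six nor to convex quadratic constraints.
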